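# Tight Bounds for Concise Hypersphere Classification on Data of Small Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary hypersphere classification asks for a Hamming ball that contains all blue and no red vectors of a data set. Eiben, Ganian, Kanj, Ordyniak and Szeider (ICML 2023) solved it in time $(2\min\{\mathsf{econ}_{\min},\mathsf{dcon}\})^{2w+2}n^{O(1)}$. Here $w$ is the width of a tree decomposition of the incidence graph, $\mathsf{econ}_{\min}$ is the least number of ones in a center, and $\mathsf{dcon}$ is the largest number of ones in a data vector. They asked whether treewidth alone gives fixed-parameter tractability.

We lower the running time to $(\min\{\mathsf{econ}_{\min},\lfloor \mathsf{dcon}/2\rfloor\}+1)^{w}n^{O(1)}$. For every fixed $\mathsf{dcon}\ge4$, this base can be improved on path decompositions if and only if the Primal Pathwidth SETH fails. We also answer their question: the problem is XALP-complete parameterized by treewidth, even with only two blue or two red vectors.

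## 1 Introduction

A ball is one of the easiest classifiers to explain: an object is accepted when it differs from a prototype in few features. The explanation is most useful when the prototype is *concise*, meaning that it has few ones. Eiben et al. (2023) studied the task of finding such a ball for binary data, called Binary Hypersphere Classification (BHC). They showed that it is NP-hard, even with two blue or two red vectors, and mapped its parameterized complexity.

Their main algorithm works on a tree decomposition of width $w$ of the graph that joins each vector to the coordinates where it is one. It finds a most concise center in time
$$(2\min\{\mathsf{econ}_{\min},\mathsf{dcon}\})^{2w+2}\cdot n^{O(1)}.$$
No lower bound accompanied this result. In particular, the complexity of BHC parameterized by treewidth alone was the one case left open in their classification.

**Contributions.** We first settle the open case. BHC is XALP-complete parameterized by treewidth and XNLP-complete parameterized by pathwidth, and hence W[$i$]-hard for every $i$. It remains W[1]-hard parameterized by treedepth plus feedback vertex number. Two blue or two red vectors suffice for all of these results.

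Next, we give an algorithm with the same output as that of Eiben et al. and running time
$$(\min\{\mathsf{econ}_{\min},\lfloor \mathsf{dcon}/2\rfloor\}+1)^{w}\cdot n^{O(1)}.$$
For $\mathsf{dcon}=4$, the first NP-hard value, the dependence on the width drops from $64^w$ to $3^w$.

Finally, we show that little room for improvement remains. Let $2^{\sigma}$ be the optimal base for 3-SAT parameterized by primal pathwidth. We prove, without any hypothesis, that for every $\Delta\ge4$ the optimal pathwidth base for BHC with $\mathsf{dcon}\le\Delta$ is exactly $(\lfloor\Delta/2\rfloor+1)^{\sigma}$. The Primal Pathwidth SETH (pw-SETH) is the statement $\sigma=1$. We also give lower bounds for unbounded conciseness and for concise centers. Table 1 collects the results.

| Bounded quantity | Eiben et al. | Theorem 4 | Lower bound |
|---|---|---|---|
| none | $n^{2w+O(1)}$; FPT open | $n^{w+O(1)}$ | XALP-complete (Thm 2); no $n^{w-8-\varepsilon}$ under pw-SETH (Thm 11) |
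| $\mathsf{dcon}\le\Delta$, where $\Delta\ge4$ | $(4\Delta^2)^w$ | $(\lfloor\Delta/2\rfloor+1)^w$ | no smaller base under pw-SETH (Thm 9) |
| $\mathsf{econ}\le k$ | $(4k^2)^w$ | $(k+1)^w$ | no $k^{(1-\varepsilon)w}$ under pw-SETH (Cor 12); no $f(k)2^{O(w)}$ unless FPT = W[1] (Thm 13) |

*Table 1. Running times on decompositions of width $w$. Polynomial factors are omitted in the last two rows.*

**Related Work.** We know of no improvement to the algorithm of Eiben et al. The closest hardness result is due to Dell et al. (2017): satisfiability of majority constraints over literals is W[1]-hard parameterized by the incidence feedback vertex number. BHC has no negations, and its thresholds all depend on one unknown radius. Our reductions fix that radius and simulate negation, in Section 3 with just two blue vectors. The XALP- and XNLP-hardness rest on results of Bodlaender et al. (2022a; 2022b) about flows.

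Several of our tools are established ones. Speeding up join nodes by fast multiplication, with digit sums used to filter out overflows, follows Cygan and Pilipczuk (2010) and van Rooij (2020). Encoding groups of Boolean variables by groups of many-state vertices goes back to Lokshtanov et al. (2018). Marx et al. (2021) proved tight bounds of this kind for degree constraints.

Two-way reductions to SAT of bounded width were developed by Iwata and Yoshida (2015) and by Lampis (2025), who formulated the pw-SETH. We use neither the ETH nor the SETH, whose refutation was recently announced. Lampis and Vasilakis (2026) discuss this development and the standing of the pw-SETH, which it does not refute.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and logarithms are binary. A vector in $\{0,1\}^d$ is identified with the set of coordinates where it is one. Its *conciseness* is thus $|v|$.

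**Problem Definition and Terminology.** An instance $I$ of BHC consists of disjoint sets $V_R,V_B\subseteq\{0,1\}^d$ of red and blue vectors. The question is whether there are a *center* $c\in\{0,1\}^d$ and an integer *radius* $\rho\geq0$ such that all blue and no red vectors have Hamming distance at most $\rho$ from $c$. We may assume $\rho\le d$. In EC-BHC, the input also contains an integer $\mathsf{econ}$, and we require $|c|\le\mathsf{econ}$. BHC is the case $\mathsf{econ}=d$.

Let $n=|V_R|+|V_B|+d$. Let $\mathsf{dcon}$ be the largest conciseness of an input vector, and let $\mathsf{econ}_{\min}$ be the least conciseness of a center ($\infty$ if there is none). The *incidence graph* $G_I$ has the input vectors and the coordinates as vertices, with an edge $vi$ whenever $i\in v$.

Put $\operatorname{val}_c(v)=|v|-2|v\cap c|$. The distance between $v$ and $c$ is $|c|+\operatorname{val}_c(v)$. Hence $(c,\rho)$ is a solution if and only if, for $t=\rho-|c|$,
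$$\operatorname{val}_c(b)\le t\quad(b\in V_B),\qquad \operatorname{val}_c(r)\ge t+1\quad(r\in V_R).\tag{1}$$
If both colors occur, then $c$ is a center exactly when every blue value is smaller than every red value. Complementing $c$ negates all values, so exchanging the colors then preserves the answer to BHC.

**Observation 1.** *Suppose that $\emptyset$ is red and some singleton $\{y\}$ is blue. Then $c$ is a center if and only if $|b\cap c|>|b|/2$ for all blue $b$ and $|r\cap c|\le|r|/2$ for all red $r$.*

*Proof.* Let $c$ be a center. Since $\operatorname{val}_c(\emptyset)=0$, all blue values are negative. So $\operatorname{val}_c(\{y\})=-1$, and all red values are nonnegative. The converse is immediate. ∎

We call these two conditions the *majority conditions*.

**Parameterized Complexity.** We follow Cygan et al. (2015) for standard notions. XNLP consists of the parameterized problems solvable nondeterministically in time $f(k)n^{O(1)}$ and space $f(k)\log n$, where $f$ is computable. XALP is defined in the same way, but the machine also has an auxiliary stack. Hardness for these classes refers to parameterized logspace reductions and implies W[$i$]-hardness for all $i$.

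Let $\sigma$ be the infimum of all $s\geq 0$ such that 3-SAT can be solved in time $2^{sp}|\varphi|^{O(1)}$, given a path decomposition of width $p$ of the primal graph of the formula $\varphi$. Standard dynamic programming gives $\sigma\le1$, and the pw-SETH asserts that $\sigma=1$.

**Treewidth.** When the parameter is treewidth or pathwidth, a decomposition of polynomial size is part of the input, and $w$ denotes its width. In polynomial time a tree decomposition can be made *nice* without increasing its width (Cygan et al., 2015, Chapter 7). The root and leaf bags are then empty, and every inner node introduces a vertex, introduces an edge, forgets a vertex, or joins two children with the same bag. Each edge is introduced exactly once. A path decomposition yields no join nodes.

Given a path decomposition with bags of size at most $p$, we can greedily assign *slots* in $[p]$ to the vertices so that vertices sharing a bag have different slots.

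## 3 XALP-Completeness of BHC Restricted to Two Red or Blue Vectors

This section answers the question of Eiben et al.

**Theorem 2.** *BHC and EC-BHC are XALP-complete parameterized by the treewidth of $G_I$, and XNLP-complete parameterized by its pathwidth. They are W[1]-hard parameterized by the treedepth plus the feedback vertex number of $G_I$. All hardness results hold when $|V_B|=2$, and also when $|V_R|=2$.*

Two cannot be replaced by one, since an instance of BHC with a single blue or a single red vector is always a yes-instance.

The main step is to express linear inequalities with two blue vectors. A *system* consists of a nonempty set $X$ of Boolean variables and inequalities $\sum_{x}a_{jx}x\le\theta_j$ with integer coefficients written in unary. Its incidence graph joins variable $x$ to inequality $j$ when $a_{jx}\neq0$.

**Lemma 3.** *A system can be transformed in logarithmic space into an equivalent instance $I$ of BHC with $|V_B|=2$ and $n=O(|X|+\sum_{j,x}|a_{jx}|)$. A tree (path) decomposition of the system with at most $w_1$ inequalities and $w_2$ variables per bag is transformed into a tree (path) decomposition of $G_I$ of width at most $w_1+2w_2+2$.*

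*Proof.* Using $\bar x=1-x$, rewrite inequality $j$ as $\sum_x|a_{jx}|\,\ell_{jx}\le q_j$, where $\ell_{jx}\in\{x,\bar x\}$. Let $s_j=\sum_x|a_{jx}|$. If some $q_j$ is negative, output the no-instance with blue vectors $\{1\},\{2\}$ and red vectors $\emptyset,\{1,2\}$. Otherwise, discard all inequalities with $q_j\ge s_j$, as they always hold.

A *switch* is a pair of new coordinates $u,\bar u$ together with the red vector $\{u,\bar u\}$. We create the following.

1. For each variable $x$, a switch $x,\bar x$.
2. For each $j$ and $x$, exactly $|a_{jx}|$ switches $u,\bar u$, each with an additional red vector $\{\ell_{jx},\bar u\}$. Let $U_j$ be the set of the $s_j$ coordinates $u$ created for $j$.
3. For each $j$, exactly $s_j$ switches $o,\bar o$, each with an additional red vector $\{\bar o\}$. Let $O_j$ be the set of these coordinates $o$.
4. For each $j$, a set $Z_j$ of $2q_j$ new coordinates and the red vector $r_j=U_j\cup O_j\cup Z_j$.
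5. A new coordinate $y$, the red vector $\emptyset$, the blue vector $\{y\}$, and the blue vector $b^*$ consisting of $y$ and both coordinates of every switch.

Observation 1 applies. Let $c$ be a center, and let $\mu$ be the number of switches. Each switch contains at most one 1 of $c$, whereas $b^*$ must contain at least $\mu+1$. So each switch contains exactly one 1.

Items 2 and 3 now give $c[u]\ge c[\ell_{jx}]$ and $c[o]=1$. The vector $r_j$ has size $2s_j+2q_j$, so it contains at most $s_j+q_j$ ones of $c$. Exactly $s_j$ of these lie in $O_j$. Therefore
$$\sum_x|a_{jx}|\,c[\ell_{jx}]\le|U_j\cap c|\le q_j,$$
and $c$ restricted to $X$ solves the system.

Conversely, extend a solution of the system by setting $c[u]=c[\ell_{jx}]$ and $c[o]=c[y]=1$. Give the two coordinates of every switch opposite values, and set $c$ to zero on every $Z_j$. All majority conditions then hold.

For the decomposition, replace each variable $x$ by $x,\bar x$, replace each remaining inequality $j$ by $r_j$, and add $b^*$ to every bag. The vertices of $G_I$ not yet covered induce disjoint paths on at most four vertices. For example, a switch of item 2 gives the path $\{\ell_{jx},\bar u\},\ \bar u,\ \{u,\bar u\},\ u$, whose outside neighbors are $\ell_{jx}$, $r_j$ and $b^*$.

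The outside neighbors of each such path lie in a common bag. Next to that bag, insert a sequence of copies of it, each extended by at most two consecutive vertices of the path. All bags then have size at most $w_1+2w_2+3$. The whole construction needs only a constant number of counters of logarithmic size. ∎

*Proof of Theorem 2.* It suffices to prove hardness for BHC with $|V_B|=2$, because we can exchange the colors, and membership for EC-BHC.

*Hardness for XALP and XNLP.* In All-or-Nothing Flow we are given a network with unary capacities, a source, a sink and a value. We ask for a flow of exactly this value in which every arc is empty or saturated. This problem is XNLP-complete for pathwidth (Bodlaender et al., 2022a) and XALP-complete for treewidth (Bodlaender et al., 2022b, Section 5.4).

Take one Boolean variable per arc. For each vertex other than the sink, write its prescribed net outflow as two inequalities. In a decomposition of the network of width $w$, replace each vertex by its inequalities. For each arc, insert a copy of a bag containing both its ends, and add the arc's variable to that copy. Lemma 3, with $w_1=2w+2$ and $w_2=1$, gives an equivalent instance of width at most $2w+6$.

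*Treedepth and feedback vertex number.* Bin Packing with unary item sizes $a_i$ and $\kappa$ bins of capacity $C$ is W[1]-hard parameterized by $\kappa$ (Jansen et al., 2013). Apply Lemma 3 to the inequalities $\sum_j x_{ij}\ge1$, one per item, and $\sum_i a_ix_{ij}\le C$, one per bin.

Delete $b^*$ and the at most $\kappa$ vectors created in item 4 for the bins. Each variable occurs in exactly one item inequality, with a coefficient of absolute value one. So what remains consists of short paths and one tree of constant depth per item. Both parameters are thus at most $\kappa+O(1)$.

*Membership.* Guess $\rho$ and $\lambda=|c|\le\mathsf{econ}$, which fixes $t$ in (1). Root the decomposition, at an end if it is a path. Charge each coordinate and each edge of $G_I$ to the topmost node whose bag contains it. A *claim* for a node $z$ specifies:

- the values of $c$ on the coordinates in the bag of $z$;
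- the number of coordinates in $c$ that are charged to the subtree of $z$;
- for each vector $v$ in the bag, the number of edges $vi$ with $i\in c$ that are charged to this subtree.

A claim takes $O(w\log n)$ bits. The machine guesses a claim for the root with total $\lambda$ and verifies it recursively.

At a node $z$, it first checks (1) for each vector $v$ whose topmost node is $z$, since the number claimed for such a vector is $|v\cap c|$. It then subtracts the contributions charged to $z$ itself. For each child in turn, it guesses a claim that agrees on the shared coordinates, subtracts the child's total and the child's numbers for the shared vectors, and verifies that claim. In the end all numbers must be zero.

The current remainder is kept on the stack while a child is verified. The zero test can be made before descending to the last child, so a path decomposition needs no stack. ∎

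## 4 A Faster Treewidth-Based Algorithm for BHC

We now prove our main algorithmic result.

**Theorem 4.** *Given an instance $I$ of BHC and a tree decomposition of $G_I$ of width $w$, one can solve $I$ in time*
$$\bigl(\min\{\mathsf{econ}_{\min},\lfloor\mathsf{dcon}/2\rfloor\}+1\bigr)^{w}\cdot n^{O(1)}.$$
*For a yes-instance, the algorithm returns a center of conciseness $\mathsf{econ}_{\min}$ whose radius is smallest among all such centers.*

Fix $t\in\{-d,\dots,d\}$ and a budget $k\ge1$, and assume for now that $\mathsf{dcon}\ge2$. Put $h=\min\{k,\lfloor\mathsf{dcon}/2\rfloor\}\geq1$. We will find all $\lambda\le k$ for which some $c$ with $|c|=\lambda$ satisfies (1). The first saving comes from letting each vector count either ones or zeros, whichever needs the shorter counter.

**Lemma 5.** *For each input vector $v$, one can either determine that no $c$ with $|c|\le k$ satisfies (1) at $v$, or compute $\beta_v\in\{0,1\}$ and $m_v\in\{0,\dots,h\}$ such that, for all $c$ with $|c|\le k$, condition (1) at $v$ is equivalent to a fixed one of the following:*

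- *(lower type) at least $m_v$ coordinates $i\in v$ have $c[i]=\beta_v$;*
- *(upper type) at most $m_v$ coordinates $i\in v$ have $c[i]=\beta_v$.*

*Proof.* Let $s=|v|$. For blue $v$, the condition is $|v\cap c|\ge q$ with $q=\lceil(s-t)/2\rceil$. It cannot hold if $q>\min\{s,k\}$. Otherwise we replace $q$ by $\max\{q,0\}$.

For red $v$, the condition is $|v\cap c|\le q$ with $q=\lfloor(s-t-1)/2\rfloor$. It cannot hold if $q<0$. Otherwise we replace $q$ by $\min\{q,s,k\}$.

In both cases we now have $0\le q\le\min\{s,k\}$. If $q\le s/2$, take $\beta_v=1$ and $m_v=q$. Otherwise take $\beta_v=0$ and $m_v=s-q$, and reverse the inequality. In the latter case $m_v<s/2<q\le k$. ∎

If some condition cannot hold, we are done with the pair $(t,k)$. Otherwise we use dynamic programming on a nice decomposition.

A *partial solution* at a node $z$ assigns values $c[i]$ to the coordinates introduced in the subtree of $z$, and *marks* some of the edges introduced there, subject to these rules:

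1. Every marked edge $vi$ has $c[i]=\beta_v$.
2. If $v$ has upper type, every introduced edge $vi$ with $c[i]=\beta_v$ is marked.
3. Every vector $v$ has at most $m_v$ marked edges, and exactly $m_v$ if it has lower type and has been forgotten.
4. At most $k$ forgotten coordinates have value 1.

The *record* of a partial solution is the triple $(\alpha,a,\lambda)$. Here $\alpha$ is the restriction of $c$ to the bag, $a(v)$ is the number of marked edges at each vector $v$ in the bag, and $\lambda$ is the number of forgotten coordinates with value 1. Let $\Gamma_z$ be the set of all records at $z$.

A coordinate has two states and a vector has at most $h+1$, so $\Gamma_z$ fits in a table of size at most $(k+1)(h+1)^{w+1}$. By Lemma 5, the root table lists exactly the desired values of $\lambda$.

**Lemma 6 (leaf, introduce and forget nodes).** *If $z$ is not a join node, then $\Gamma_z$ can be computed from the table of its child, if any, in time $(h+1)^{w+1}n^{O(1)}$.*

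*Proof.* A leaf has only the empty record with $\lambda=0$. At the other nodes, we process each record of the child as follows.

- *Introduce a coordinate.* Extend $\alpha$ in both ways.
- *Introduce a vector $v$.* Set $a(v)=0$.
- *Introduce an edge $vi$.* Keep the unchanged record if $\alpha(i)\ne\beta_v$ or $v$ has lower type. If $\alpha(i)=\beta_v$ and $a(v)<m_v$, also produce the record with $a(v)$ increased by one.
- *Forget a coordinate $i$.* Add $\alpha(i)$ to $\lambda$, remove $i$, and discard the record if $\lambda>k$.
- *Forget a vector $v$.* Discard the record if $v$ has lower type and $a(v)\ne m_v$. Otherwise remove $v$.

In each case these are exactly the extensions allowed by rules 1–4. ∎

Marking lets both types of vectors use ordinary addition at join nodes, which gives the second saving.

**Lemma 7 (join node).** *If $z$ joins $z_1$ and $z_2$, then $\Gamma_z$ can be computed from $\Gamma_{z_1}$ and $\Gamma_{z_2}$ in time $(h+1)^{w+1}n^{O(1)}$.*

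*Proof.* The two subtrees share only the vertices of the bag and introduce disjoint sets of edges. Hence $\Gamma_z$ consists of the triples $(\alpha,a_1+a_2,\lambda_1+\lambda_2)$ with $(\alpha,a_j,\lambda_j)\in\Gamma_{z_j}$ for $j=1,2$ that respect the bounds $m_v$ and $k$.

Fix $\alpha$, and ignore vectors with $m_v=0$, whose counters are always zero. Read $a$ as a mixed-radix numeral in which digit $a(v)$ has radix $m_v+1$. Let $\operatorname{num}(a)<M=\prod_v(m_v+1)$ be its value and $\|a\|$ its digit sum. For valid numerals $a,a_1,a_2$, we claim that
$$a=a_1+a_2\iff \operatorname{num}(a)=\operatorname{num}(a_1)+\operatorname{num}(a_2)\ \text{ and }\ \|a\|=\|a_1\|+\|a_2\|.$$
The forward direction is linearity. For the converse, add the two numerals digit by digit. The first equality says that the result is $a$. Every carry out of a digit $v$ lowers the digit sum by $m_v\geq1$, so the second equality excludes carries. This proves the claim.

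For $j=1,2$, form the polynomial
$$P_j=\sum_{(\alpha,a,\lambda)\in\Gamma_{z_j}}X^{\operatorname{num}(a)}Y^{\|a\|}Z^{\lambda}.$$
By the claim, a valid triple $(\alpha,a,\lambda)$ belongs to $\Gamma_z$ exactly when its monomial has a nonzero coefficient in $P_1P_2$.

The degree of $P_j$ in $X$ is below $M$. Its other degrees, and the bit lengths of the coefficients of the product, are polynomial in $n$. Kronecker substitution and fast integer multiplication (Schönhage and Strassen, 1971) therefore compute $P_1P_2$ in time $Mn^{O(1)}$. If the bag has $e$ coordinates, the total time over all $\alpha$ is $2^eMn^{O(1)}\le(h+1)^{w+1}n^{O(1)}$. ∎

*Proof of Theorem 4.* First test $c=\emptyset$ with every radius. If this fails, run the dynamic program for $k=1,2,\dots,d$, each time for all $t$. Stop at the first $k$ for which some root table contains a value $\lambda$ with $0\le\lambda+t\le d$. If there is no such $k$, reject.

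On stopping we have $\lambda=k=\mathsf{econ}_{\min}$, and the least successful $t$ gives the least radius. We recover a center by tracing back through the tables. At a join node this takes one scan of one child's table, with lookups in the other.

Every run has $h\le\min\{\mathsf{econ}_{\min},\lfloor\mathsf{dcon}/2\rfloor\}$, and one factor $h+1\le n$ is absorbed by the polynomial. This gives the stated time.

Finally, if $\mathsf{dcon}\le1$, then $G_I$ is a forest. The same procedure on a decomposition of width one takes polynomial time. ∎

We can stop the procedure at $k=\mathsf{econ}$. For fixed width, we can also compute the decomposition in linear time (Bodlaender, 1996). This yields the following.

**Corollary 8.** *EC-BHC can be solved in time $(\min\{\mathsf{econ},\lfloor\mathsf{dcon}/2\rfloor\}+1)^wn^{O(1)}$ on a decomposition of width $w$. For each fixed $w$, both problems can be solved on instances of treewidth $w$ in time $O(n^{w+C})$, where $C$ is an absolute constant.*

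## 5 Optimality of the Algorithm

All lower bounds in this section hold already for path decompositions. The first two start from the following *layered form* of 3-SAT.

Let $\varphi$ be a 3-CNF formula with a path decomposition whose bags have size at most $p$, and assign slots to its variables. We may assume that each clause has one to three literals, on distinct variables. Choose for each clause a bag containing its variables, and order the clauses $C_1,\dots,C_m$ by the positions of these bags.

Create a *layer* of variables $x_{s,1},\dots,x_{s,p}$ for every $s\in[m]$, and rewrite $C_s$ over layer $s$ according to the slots. For $s<m$, let $K_s$ be the set of slots occupied by the same variable in the bags chosen for $C_s$ and $C_{s+1}$. Every variable of $\varphi$ occurs in consecutive chosen bags. So $\varphi$ is satisfiable if and only if the rewritten clauses can be satisfied together with
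$$x_{s,i}=x_{s+1,i}\qquad(s<m,\ i\in K_s).\tag{2}$$
By adding unused slots, we can make $p$ divisible by any given constant.

### 5.1 Data Conciseness

Let $\sigma_\Delta$ be the infimum of all $s\geq0$ such that BHC with $\mathsf{dcon}\le\Delta$ can be solved in time $2^{sw}n^{O(1)}$ on path decompositions of width $w$. For $\Delta\le3$ the problem is solvable in polynomial time (Eiben et al., 2023). We determine $\sigma_\Delta$ in all other cases.

**Theorem 9.** *For every $\Delta\ge4$,*
$$\sigma_\Delta=\sigma\cdot\log(\lfloor\Delta/2\rfloor+1).$$
*In particular, BHC with $\mathsf{dcon}\le\Delta$ can be solved on path decompositions in time $(\lfloor\Delta/2\rfloor+1-\varepsilon)^wn^{O(1)}$ for some $\varepsilon>0$ if and only if the pw-SETH is false.*

We need gadgets for arbitrary relations of constant arity.

**Lemma 10.** *Let $Y$ be a set of coordinates and $R\subseteq\{0,1\}^Y$. There is a collection of red and blue vectors of conciseness at most four, on $Y$ and new coordinates, such that an assignment to $Y$ extends to one satisfying their majority conditions exactly when it belongs to $R$. The size of the collection is bounded by a function of $|Y|$, and each blue vector has a private coordinate.*

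*Proof.* Define $R$ by a 3-CNF formula with auxiliary variables. For each variable $x$, add new coordinates $\bar x$ and $u$, the red vector $\{x,\bar x\}$, and the blue vector $\{x,\bar x,u\}$. Their majority conditions hold exactly when $c[\bar x]=1-c[x]$ and $c[u]=1$.

For each clause, add the red vector consisting of the negations of its literals, with one more new coordinate if the clause has three literals. For a clause with $j\in\{1,2,3\}$ literals, this vector permits $j-1$ ones. So its condition can be met exactly when the clause is satisfied. ∎

*Proof of Theorem 9.* Let $h=\lfloor\Delta/2\rfloor\ge2$ and $B=h+1$, and fix a large integer $g$.

*Lower bound.* Some $B^g/(gh+1)$ or more tuples in $\{0,\dots,h\}^g$ have the same sum. Put $\gamma=\lfloor\log(B^g/(gh+1))\rfloor$, and fix an injection $\operatorname{enc}$ from $\{0,1\}^\gamma$ into these tuples. Since their sums agree, $\operatorname{enc}(\alpha)\le\operatorname{enc}(\alpha')$ componentwise implies $\alpha=\alpha'$.

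Take $\varphi$ in layered form, and split the slots into $\kappa=p/\gamma$ blocks of size $\gamma$, numbered $J=1,\dots,\kappa$. The variables $x_{s,i}$ become coordinates. We add the red vector $\emptyset$, a blue singleton on a new coordinate, and a gadget from Lemma 10 for each clause $C_s$.

For $s<m$ and a block $J$, let $\alpha_{s,J}\in\{0,1\}^\gamma$ list the values of layer $s$ on $J$, with all entries outside $K_s$ replaced by zero. Define $\alpha'_{s,J}$ in the same way from layer $s+1$, still using $K_s$. Then (2) says that $\alpha_{s,J}=\alpha'_{s,J}$ for all $s$ and $J$. To enforce this, we add:

- for each $l\in[g]$, two sets $L_{s,J,l}$ and $R_{s,J,l}$ of $h$ new coordinates each, and the red vector $L_{s,J,l}\cup R_{s,J,l}$, called a *wire* of $(s,J)$;
- an *output gadget* from Lemma 10, requiring for all $l$ that $c$ has exactly $\operatorname{enc}(\alpha_{s,J})_l$ ones in $L_{s,J,l}$;
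- an *input gadget* from Lemma 10, requiring for all $l$ that $c$ has exactly $\operatorname{enc}(\alpha'_{s,J})_l$ zeros in $R_{s,J,l}$.

Both gadgets involve $\gamma+gh$ old coordinates, so they have constant size. All vectors have conciseness at most $2h\le\Delta$. No vector has both colors, because blue vectors have private coordinates.

By Observation 1, centers are the assignments satisfying all majority conditions. Every assignment to the layers extends to the input and output gadgets. A wire permits $h$ ones, so its condition reads
$$\operatorname{enc}(\alpha_{s,J})_l+h-\operatorname{enc}(\alpha'_{s,J})_l\le h.$$
The $g$ wires of $(s,J)$ are therefore all satisfied exactly when $\alpha_{s,J}=\alpha'_{s,J}$. Hence the instance has a center if and only if $\varphi$ is satisfiable.

We build a path decomposition with one bag for every pair $(s,J)$, in lexicographic order. Omitting objects that do not exist, this bag contains:

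- the wires of $(s,J')$ for $J'\le J$, and the wires of $(s-1,J')$ for $J'\ge J$;
- block $J$ of layer $s$, the output gadget of $(s,J)$ and the input gadget of $(s-1,J)$, with all their coordinates;
- the gadget of $C_s$, with all its coordinates.

One further bag holds $\emptyset$, the blue singleton and its coordinate. The wires of $(s,J)$ occur exactly in the bags from $(s,J)$ to $(s+1,J)$, and these two bags cover their edges. Every other vertex occurs in one bag or in all bags of one layer.

This is a path decomposition of width $g(\kappa+1)+O(1)=(g/\gamma)p+O(1)$, and the reduction takes polynomial time. Thus $\sigma\le\sigma_\Delta\, g/\gamma$. As $g\to\infty$, we have $\gamma/g\to\log B$, and so $\sigma_\Delta\ge\sigma\log B$.

*Upper bound.* Instances without blue vectors are trivial. Otherwise, any $c$ satisfying (1) for some $t$ is a center, since $|c|+t\geq0$ then holds automatically. For each $t$, consider the dynamic program of Section 4 with $k=d$, and omit $\lambda$. There are no join nodes.

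Assign slots to the vertices of $G_I$, and let unoccupied slots hold zero. A record is then a word in $\{0,\dots,h\}^{w+1}$. Each transition of Lemma 6 reads and nondeterministically rewrites at most two fixed positions, or fails.

Cut the word into blocks of at most $g$ letters, and represent each block by $\gamma'=\lceil g\log B\rceil$ Boolean variables. Unit clauses specify the initial word. For each transition, introduce new variables for the at most two affected blocks. Relate them to the old variables by a 3-CNF formula of constant size, with its own auxiliary variables. The resulting formula is satisfiable exactly when the root table is nonempty.

Use one bag per transition, holding the current variables of all blocks together with the new and auxiliary variables of that transition. This gives a path decomposition of width $(\gamma'/g)w+O(1)$. Hence $\sigma_\Delta\le\sigma\gamma'/g$, and $g\to\infty$ gives $\sigma_\Delta\le\sigma\log B$. ∎

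### 5.2 Unbounded Conciseness

Without a conciseness bound, the exponent in Corollary 8 is optimal up to an additive constant.

**Theorem 11.** *Fix $w\ge11$. If BHC with $|V_B|=2$ can be solved in time $O(n^a)$ on path decompositions of width at most $w$, then $\max\{a,2\}\ge\sigma(w-8)$. Under the pw-SETH, therefore, $a\ge w-8$.*

*Proof.* Let $\kappa=w-8$. Take $\varphi$ in layered form, and split the slots into $\kappa$ blocks of size $p/\kappa$. Give the slots of each block the weights $\omega_i=1,2,4,\dots,2^{p/\kappa-1}$.

Write each clause as an inequality. For each $s<m$, add an inequality $A_{s,J}$ for every block $J\in[\kappa]$, and one more inequality $A_{s,0}$:
$$A_{s,J}:\ \sum_{i\in K_s\text{ in block }J}\omega_i(x_{s,i}-x_{s+1,i})\le0,\qquad A_{s,0}:\ \sum_{i\in K_s}\omega_i(x_{s+1,i}-x_{s,i})\le0.$$
The left sides of these $\kappa+1$ inequalities sum to zero, so they all hold only if they all hold with equality. By uniqueness of binary expansions, they are equivalent to (2).

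Create one bag for each $x_{s,i}$, ordered by layer and then by block. If $i$ lies in block $J$, the bag contains this variable and those of the following inequalities that exist:

- $C_s$, $A_{s-1,0}$ and $A_{s,0}$;
- $A_{s,J'}$ for $1\le J'\le J$;
- $A_{s-1,J'}$ for $J\le J'\le\kappa$.

This is a path decomposition with one variable and at most $\kappa+4$ inequalities per bag. Lemma 3 yields an equivalent instance with two blue vectors, width at most $\kappa+8=w$, and $n\le2^{p/\kappa}|\varphi|^{O(1)}$.

The instance can be written out in time $n^2|\varphi|^{O(1)}$. The assumed algorithm thus decides $\varphi$ in time $2^{p\max\{a,2\}/\kappa}|\varphi|^{O(1)}$. ∎

Setting $\mathsf{econ}=d\le n$ and choosing $w$ large gives the following.

**Corollary 12.** *Under the pw-SETH, there is no $\varepsilon>0$ for which EC-BHC can be solved in time $\mathsf{econ}^{(1-\varepsilon)w}n^{O(1)}$.*

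### 5.3 Explanation Conciseness

Corollary 12 uses large values of $\mathsf{econ}$. It leaves open whether a constant base is possible at the price of an arbitrary factor $f(\mathsf{econ})$. Our last theorem excludes this as well.

**Theorem 13.** *Let $f$ and $\psi$ be computable. Suppose that EC-BHC with $|V_R|=1$ can be solved on path decompositions in time $f(\mathsf{econ})\,2^{\psi(\mathsf{econ})w}n^{O(1)}$.*

1. *If $\psi$ is constant, then FPT = W[1].*
2. *If $\psi(k)=o(\log k)$, then $\kappa$-Clique on $N$-vertex graphs can be solved in time $f'(\kappa)N^{o(\kappa)}$ for some computable $f'$.*

*Proof.* We reduce from Multicolored Clique with $\kappa\ge3$ classes, each identified with $\{0,\dots,N-1\}$, where $N\geq2$. Clique reduces to this problem with the same $\kappa$ and $N$. For a pair $P$ of classes, let $E_P$ be the set of edges between them.

Put $B=2^\kappa$, $L=\lceil\log_BN\rceil$ and $\ell=4\lceil\log N\rceil$. For $e\in E_P$ and $i\in P$, let $e(i)_1,\dots,e(i)_L$ be the base-$B$ digits of the end of $e$ in class $i$. Write the two ends of $e$ in binary and append the complement of this string. This gives a set $S_e\subseteq[\ell]$ of size $\ell/2$ that determines $e$ within $E_P$.

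*A covering problem.* The elements are the triples $(P,a,e)$ with $a\in[B-1]$ and $e\in E_P$. We must choose at most $k=\binom\kappa2(B-1)$ elements so that each of the following sets contains at least its *demand* of chosen elements.

1. For each $P$ and $a$, the set $\{(P,a,e):e\in E_P\}$, with demand 1.
2. For each $P$, $a<B-1$ and $z\in[\ell]$, the set $\{(P,a,e):z\in S_e\}\cup\{(P,a+1,e):z\notin S_e\}$, with demand 1.
3. For each class $i$, list the pairs containing $i$ lexicographically, and regard the list as cyclic. For each pair $P$ in it with successor $Q$, and each $l\in[L]$, the set
$$\{(P,a,e):a\le e(i)_l\}\cup\{(Q,a,e):a>e(i)_l\},$$
with demand $B-1$.

The sets of type 1 and the budget force exactly one chosen edge $e_{P,a}$ for each $(P,a)$. The sets of type 2 then say that $S_{e_{P,a+1}}\subseteq S_{e_{P,a}}$. Equivalently, all $e_{P,a}$ are the same edge $e_P$.

A set of type 3 now contains $e_P(i)_l+(B-1)-e_Q(i)_l$ chosen elements, so its demand says $e_P(i)_l\ge e_Q(i)_l$. Going around the cycle, these inequalities hold exactly when all chosen edges meeting class $i$ have the same end there. The covering problem is therefore solvable if and only if a multicolored clique exists.

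*The instance of EC-BHC.* If some demand exceeds the size of its set, reject. Otherwise let $\tau$ be the largest size of a set, and make the elements coordinates. A set $S$ with demand $q$ becomes a blue vector consisting of $S$ and $\tau+2q-|S|$ private coordinates. The only red vector consists of $\tau+1$ private coordinates. Put $\mathsf{econ}=k$.

A solution of the covering problem gives every blue vector value at most $\tau$ and the red vector value $\tau+1$. So it is a center.

Conversely, let $c$ be a center with $|c|\le k$. The red value is at most $\tau+1$, so every blue value is at most $\tau$. Hence the blue vector of a set $S$ with demand $q$ contains at least $q$ ones of $c$. If $S$ itself falls short by $j$, then $c$ uses at least $j$ private coordinates of this vector, and we exchange them for $j$ unchosen elements of $S$. Doing this for every set solves the covering problem with at most $k$ elements.

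*Width and running time.* Create one bag per element, in lexicographic order. Put each blue vector into all bags from that of its first element to that of its last. A bag then holds one set of type 1 and at most $2\ell$ sets of type 2.

For each class, a bag holds at most $3L$ sets of type 3: at most $L$ for the link that closes the cycle, and at most $2L$ for the other links. Private coordinates are added one at a time in copies of bags, and the red vector is handled separately. Thus
$$w\le2\ell+3\kappa L+O(1)=O(\log N+\kappa).$$
Since $n\le2^{O(\kappa)}N^{O(1)}$, the assumed algorithm decides the clique instance in time $f'(\kappa)N^{O(\psi(k)+1)}$. Both statements follow, because $\log k=O(\kappa)$. ∎

## 6 Concluding Remarks

The classification of Eiben et al. is now complete, with treewidth alone on the intractable side. The running time of their algorithm can be reduced to roughly its square root. Under the pw-SETH, the resulting base is exactly optimal for every bound $\mathsf{dcon}\ge4$, and the exponent for unrestricted data is optimal up to an additive constant.

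Two finer questions remain. The equivalence in Theorem 9 concerns path decompositions, and we do not know whether a refutation of the pw-SETH would also improve the base on tree decompositions. Moreover, if an arbitrary factor $f(\mathsf{econ})$ is allowed, Theorem 13 does not exclude a base such as $\sqrt{\mathsf{econ}}$.
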